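# Posterior concentration rates from interventional and observational samples on arbitrary linear Gaussian causal graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the posterior over causal graphs concentrates in linear Gaussian structural equation models with unknown, unequal noise variances, when $N$ samples are divided between observations and hard interventions. Such rates were known for two nodes. We treat any number of nodes and any true graph. Under a condition on the intervention values that single-node experiments always meet, the posterior probability of missing or reversing a true edge decays exponentially if and only if every edge of the *transitive reduction* has exactly one endpoint targeted in some experiment. We give the exponent, without assuming faithfulness. When the criterion fails and the model is faithful, this probability has exact order $N^{-\kappa/2}$ for an explicit integer $\kappa$.

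The exponent is a minimum over super-exponentially many graphs, and we show that it is NP-hard to approximate. For single-node experiments we bound it on both sides in closed form. On polytrees the bounds meet when observations are abundant and the interventions are at least as large as the noise. They then give one formula in which interventional sample sizes enter linearly and the observational sample size logarithmically. Under BGe-type priors, the closed-form rate extends to graphs with $o(N^{1/4})$ nodes.

## 1 Introduction

Causal discovery seeks the directed acyclic graph (DAG) behind a set of measured variables. In applications such as gene regulation, passive measurements are cheap, while an experiment that forces a variable to a chosen value is expensive. A Bayesian analysis merges both kinds of data into one posterior over DAGs. The speed at which this posterior concentrates gives a common scale on which to compare them.

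Lungu et al. (2026) computed this speed for linear Gaussian structural equation models (SEMs) with two nodes and unknown noise variances. Their main result, Theorem 4.1, concerns $n$ observational samples and $m$ samples from one hard intervention, with $n/(n+m)\to\eta\in(0,1)$. If the nodes are connected, the posterior error decays exponentially with an explicit exponent. They name higher dimensions as an open direction.

With two nodes the true graph has two rivals, and each can be handled by direct calculation. With $d$ nodes a rival may reverse many edges and add others to compensate. The problem is then to find the rival that the data reject most slowly.

The first part of this paper classifies the possible rates. Exponential decay of the probability of missing or reversing a true edge depends on whether the experiments separate the edges of the transitive reduction. This requirement is strictly stronger than identifiability. Between the two lie polynomial rates $N^{-1/2},N^{-1},\dots,N^{-(d-2)/2}$ for this probability, none of which occurs with two nodes. We determine which rate applies.

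The second part evaluates the exponent. No efficient general formula exists unless P = NP. For single-node experiments, however, every wrong causal order is exposed at two distinct nodes, one acting as a cause and one as an effect. This gives explicit bounds for every DAG. For polytrees the two nodes can be taken to be the ends of one edge, which gives the first-order trade-off between the two data types. It covers the regime $m=o(n)$, which the two-node theorem excludes, and a version of it holds when $d$ grows with the sample size.

## 2 Related work

The closest result is that of Lungu et al. (2026). Earlier, Lungu et al. (2025) treated $d$ nodes with observational data and a known common noise variance. They proved exponential concentration for complete DAGs, with an exponent given as a minimum of relative entropies over all rivals, and a rate no faster than $n^{-1/2}$ otherwise. Zuk et al. (2006) studied a related contrast between underfitting and overfitting in discrete networks. Expanding a Bayes factor into a relative entropy and a dimension penalty is classical (Berk, 1966; Schwarz, 1978). Our contribution is the analysis of the resulting minimum over graphs.

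Hauser and Bühlmann (2012, 2015) characterized interventional Markov equivalence, derived the maximum likelihood estimator for mixed Gaussian data, and proved consistency of BIC. Choo et al. (2022) showed that interventions identify a DAG exactly when they separate its covered edges, a notion used by Chickering (1995) to characterize Markov equivalence. Transitive reductions appear in the intervention algorithms of Kocaoglu et al. (2017), Bello and Honorio (2018), and Choo and Shiragur (2023). These works do not give posterior rates.

Weighted sums of relative entropies also govern sequential discovery at a fixed confidence level, as in Elahi et al. (2024) for discrete models and Xu and Zhang (2026) for Gaussian ones. There the minimum over rivals is left as an optimization problem. For undirected Gaussian trees, Tan et al. (2010) reduced an error exponent to single-edge changes, and our polytree results are in the same spirit. Chickering et al. (2004) proved that structure learning is NP-hard. Our hardness result differs in that the true model is given.

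We borrow the arc reversal of Shachter (1986) and the practice of comparing DAGs through their causal orders (Raskutti and Uhler, 2018). The choice of node in Lemma A.2(b) resembles the choice of a sink in Chickering's (2002) proof of Meek's conjecture.

## 3 Non-separating setting

Consider the SEM
$$X=A^\top X+\epsilon,\qquad X\in\mathbb R^d, \tag{1}$$
where $\epsilon$ has independent centered Gaussian coordinates and $A$ is supported on a DAG $S$ on $[d]=\{1,\dots,d\}$. We identify $S$ with its edge set. The edge weights and noise variances form the parameter $\theta\in\Theta_S=\mathbb R^{|S|}\times(0,\infty)^d$.

The true model $(S^*,\theta^*)$ has at least one edge. Its weights $w_{ij}$ are nonzero exactly on the edges $i\to j$ of $S^*$, its noise variances are $\tau_j^2$, and its covariance matrix is $\Sigma$. Parents $\mathrm{pa}(j)$, children and descendants refer to $S^*$, and $\mathrm{pa}_S(j)$ denotes parents in $S$. The *transitive reduction* $\mathcal H$ consists of the true edges $i\to j$ that are the only directed path from $i$ to $j$. The model is *faithful* if every conditional independence of $N(0,\Sigma)$ is a d-separation in $S^*$.

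A *design* is a finite set of experiments $e$. Experiment $e$ is the hard intervention $do(X(I_e)=y_e)$ on a target set $I_e\subsetneq[d]$. It contributes the first $n_e$ terms of its own independent i.i.d. sequence to the data $\mathcal D$. Experiment $0$ is observational, with $I_0=\emptyset$. Write $n=n_0>0$, $m=\sum_{e\ne0}n_e$ and $N=n+m$. The law of the untargeted coordinates is $P_e^{S,\theta}$, and the true law is $P_e$.

An experiment *separates* an edge if it targets exactly one endpoint. The design is *spanning* if, for each of its target sets $I$ with $|I|\ge2$, the vectors $\{y_e:I_e=I\}$ span $\mathbb R^I$. Single-node experiments are therefore unrestricted. Except in Section 5.2, the true model and the experiments stay fixed as $N\to\infty$.

### 3.1 Frequentist approach

The expected log-likelihood ratio against a rival, and its minimum over the rival's parameters, are
$$K_N(S,\theta)=\sum_e n_e\,\mathrm{KL}(P_e\|P_e^{S,\theta}),\qquad K_N(S)=\min_{\theta\in\Theta_S}K_N(S,\theta). \tag{2}$$
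For each node $j$, pool the experiments that do not target it:
$$N_j=\sum_{e:\,j\notin I_e}n_e,\qquad M^j=\frac1{N_j}\sum_{e:\,j\notin I_e}n_e\,\mathbb E_e[XX^\top].$$
For a positive definite matrix $M$, let $M[j\mid B]=M_{jj}-M_{jB}M_{BB}^{-1}M_{Bj}$ be the residual variance of $j$ given $B$. The lemmas of the main text are proved in Appendix A.

**Lemma 3.1.** *The minimum in (2) is attained, and*
$$K_N(S)=\sum_{j=1}^d\frac{N_j}2\log\frac{M^j[j\mid \mathrm{pa}_S(j)]}{\tau_j^2}. \tag{3}$$

For $i\to j$ in $\mathcal H$, define the size of the symmetric difference
$$\kappa_{ij}=\big|\mathrm{pa}(i)\,\triangle\,(\mathrm{pa}(j)\setminus\{i\})\big|. \tag{4}$$

**Lemma 3.2.** *For each $i\to j$ in $\mathcal H$ there is a model $(S^{ij},\theta^{ij})$ that contains the edge $j\to i$, has $|S^*|+\kappa_{ij}$ edges, and reproduces $P_e$ for every experiment that does not separate $i\to j$.*

### 3.2 Bayesian approach

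We assume that every DAG has positive prior probability and that each $\pi(\theta\mid S)$ is a continuous, positive probability density. Our main quantity is the posterior probability that some true edge is missing or reversed,
$$\mathrm{err}_N=\pi(S\not\supseteq S^*\mid\mathcal D). \tag{5}$$
If $S^*$ is complete, as a connected two-node graph is, then $\mathrm{err}_N=1-\pi(S^*\mid\mathcal D)$.

The next expansion allows the interventional sample sizes to grow at any rate up to order $n$, or to stay bounded.

**Lemma 3.3.** *Suppose $\liminf n/N>0$. For every DAG $S$,*
$$\log\frac{\pi(S^*\mid\mathcal D)}{\pi(S\mid\mathcal D)}=K_N(S)+\frac{|S|-|S^*|}2\log N+r_N(S), \tag{6}$$
*where almost surely, for all large $N$, $|r_N(S)|\le c\,(1+\xi^2+\xi\sqrt{K_N(S)})$. Here $c$ is a constant, $\xi=O_p(1)$, and $\xi=O(\sqrt{\log\log N})$ almost surely.*

We first consider fixed proportions,
$$n_e/N\to\eta_e>0\quad\text{for every }e. \tag{7}$$
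We write $Y_N=\Theta_p(a_N)$ when $\log(Y_N/a_N)=O_p(1)$.

**Theorem 3.1.** Suppose that the model is faithful, the design is spanning, and (7) holds. Suppose some edge of $\mathcal H$ is separated by no experiment, and let $\kappa$ be the least value of $\kappa_{ij}$ over all such edges. Then
$$\mathrm{err}_N=\Theta_p(N^{-\kappa/2}).$$

**Remark 1.** The edges with $\kappa_{ij}=0$ are the covered edges, so $\kappa=0$ is the non-identifiable case of Choo et al. (2022). Every value $0\le\kappa\le d-2$ occurs. If the only edges go from $p$ parents to one child, observational data give $\kappa=p-1$.

## 4 Exponential Concentration via Interventional Data

Under (7), the matrices $M^j$ converge to limits $M^j_\eta$. Set
$$D_S(\eta)=\frac12\sum_{j=1}^d\Big(\sum_{e:\,j\notin I_e}\eta_e\Big)\log\frac{M^j_\eta[j\mid\mathrm{pa}_S(j)]}{\tau_j^2},\qquad D(\eta)=\min_{S\not\supseteq S^*}D_S(\eta). \tag{8}$$
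The following theorem does not assume faithfulness.

**Theorem 4.1.** Suppose (7) holds.

(a) We have $\frac1N\log\mathrm{err}_N\to-D(\eta)$ almost surely.

(b) For a spanning design, $D(\eta)>0$ if and only if every edge of $\mathcal H$ is separated by some experiment.

(c) Suppose $D(\eta)>0$. If $S^*$ is complete, then
$$\frac1N\log\Big(\frac1{\pi(S^*\mid\mathcal D)}-1\Big)\xrightarrow{a.s.}-D(\eta).$$
Otherwise $1-\pi(S^*\mid\mathcal D)=\Theta_p(N^{-1/2})$.

**Remark 2.** Take $d=2$, a true edge $i\to j$, and one intervention with value $y$. Put $s=w_{ij}^2\tau_i^2/\tau_j^2$, $\eta=\eta_0$ and $\bar\eta=1-\eta$. For an intervention on the cause and on the effect, respectively, (8) gives
$$\tfrac12\log\big(1+(\eta+\bar\eta y^2/\tau_i^2)s\big)-\tfrac\eta2\log(1+s),$$
$$\tfrac\eta2\log(1+s)+\tfrac12\log\Big(1-\frac{\eta^2s}{\eta(1+s)+\bar\eta y^2/\tau_j^2}\Big).$$
These are the exponents $D_{12}$ and $D_{21}$ of Lungu et al. (2026), the second in the form derived in their appendix.

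**Remark 3.** Part (b) can fail for a design that is not spanning. Take the chain $1\to2\to3$ with equal weights and unit marginal variances. The experiment $do(X(1)=X(3)=0)$ separates both edges, yet the reversed chain has the same observational and interventional laws.

To evaluate the minimum in (8), we first dispose of deleted edges. Let $\mathrm{nd}(j)$ be the set of nodes other than $j$ that are not descendants of $j$. Let $K_N^{\rm rev}$ be the minimum of $K_N(S)$ over the DAGs that contain the reversal of a true edge.

**Lemma 4.1.** *We have $\min_{S\not\supseteq S^*}K_N(S)=\min\{K_N^{\rm rev},K_N^{\rm del}\}$, where*
$$K_N^{\rm del}=\min_{i\to j\in S^*}\frac{N_j}2\log\Big(1+\frac{w_{ij}^2}{\tau_j^2}\,M^j[i\mid \mathrm{nd}(j)\setminus\{i\}]\Big).$$

Now consider a *single-node design*, with $m_k\ge0$ samples from $do(X(k)=y_k)$ for each node $k$. Define the signal-to-noise ratio of an edge and the strength of an intervention by
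$$s_{ij}=\frac{w_{ij}^2\tau_i^2}{\tau_j^2},\qquad v_k=\frac{y_k^2+\Sigma_{kk}-\tau_k^2}{\tau_k^2}.$$
For $i\to j$ in $\mathcal H$, the values of one interventional sample on the cause and on the effect are
$$C_{ij}=\frac12\Big[\frac{(v_i-1)s_{ij}}{1+s_{ij}}+\log(1+s_{ij})\Big],\qquad E_{ij}=\frac12\Big[\frac{(v_j+1)s_{ij}}{1+s_{ij}}-\log(1+s_{ij})\Big]. \tag{9}$$
Both are positive. Put
$$\Gamma_N=\min_{i\to j\in\mathcal H}(m_iC_{ij}+m_jE_{ij}),\qquad \delta=\frac2n\max_k m_k(1+v_k). \tag{10}$$
A *polytree* is a DAG whose underlying undirected graph is a forest.

**Theorem 4.2.** The following hold for every single-node design and all sample sizes.

(a) For every $S^*$,
$$\frac1{1+\delta}\Big(\min_{\mathcal H}m_iC_{ij}+\min_{\mathcal H}m_jE_{ij}\Big)\le K_N^{\rm rev}\le\Gamma_N.$$

(b) If $S^*$ is a polytree and $|y_k|\ge\tau_k$ at every node that has both a parent and a child, then
$$\frac{\Gamma_N}{1+\delta}\le K_N^{\rm rev}\le\Gamma_N.$$

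(c) If $m_k=m/d$ for all $k$, and $\rho=\min_{\mathcal H}s_{ij}/(1+s_{ij})$, then for every $S^*$,
$$\frac{\min_kv_k}{1+\delta}\cdot\frac{m\rho}d\le K_N^{\rm rev}\le\Gamma_N\le\max_kv_k\cdot\frac{m\rho}d.$$

When interventions are scarce, the dimension penalty in (6) competes with $K_N(S)$. On a polytree, one edge controls both terms.

**Theorem 4.3.** Assume the conditions of Theorem 4.2(b), faithfulness, and $m=o(n)$. Let
$$\Phi_N=\min_{i\to j\in S^*}\Big\{m_iC_{ij}+m_jE_{ij}+\frac{|\mathrm{pa}(i)|+|\mathrm{pa}(j)|-1}2\log N\Big\}. \tag{11}$$
Then
$$-\log\mathrm{err}_N=\big(1+O(m/n)\big)\Phi_N+O_p\big(1+\sqrt{\Phi_N}\big).$$

## 5 Interpretation and Examples

We now draw consequences for design, show why Theorem 4.2(b) is restricted to polytrees and single-node experiments, and let the graph grow.

### 5.1 Analysis of the Exponent

Interventions can have exponential value even when they are not needed for identification. Suppose the only edges go from $p\ge2$ parents to a child $j$. Observational data identify this graph, with $\mathrm{err}_N=\Theta_p(n^{-(p-1)/2})$. Adding $m=o(n)$ interventions on $j$ gives
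$$\Phi_N=m\min_iE_{ij}+\tfrac{p-1}2\log N.$$
So squaring $n$ adds as much to $\Phi_N$ as about $(p-1)\log n/(2\min_iE_{ij})$ further interventional samples.

More generally, in Theorem 4.3 with $\log n\ll m\ll n$, the first-order optimal allocation maximizes $\Gamma_N$ subject to $\sum_km_k=m$. This is a linear program with one constraint per edge.

Outside polytrees, the closest rival need not be a single reversal. Take unit noise variances and
$$X(2)=X(1)+\epsilon(2),\qquad X(3)=tX(1)+X(2)+\epsilon(3),$$
and intervene only on node 2. Both edges of $\mathcal H$ are separated, and $\Gamma_N>0$ does not depend on $t$. As $t\to\infty$ we have $X(3)/t\to X(1)$, so regressing $X(2)$ on $X(3)$ becomes equivalent to regressing it on $X(1)$. By Lemma A.4(a), the complete DAG with order $3,2,1$ then has $K_N(S)\to0$.

With multi-node experiments, even stars are intractable.

**Theorem 5.1.** Given a true model and a design with rational parameters, it is NP-hard to approximate $D(\eta)$ within a factor $2^d$. This holds even if $S^*$ is a star, there is one interventional experiment, $\eta=(\frac12,\frac12)$, and $D(\eta)>0$.

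### 5.2 Application to BGe-type Priors in Growing Dimension

Consider the conjugate priors associated with the BGe score (Geiger and Heckerman, 2002). The DAG is uniform. Given $S$, the nodes have independent parameters. The noise variance $\sigma_j^2$ is inverse-gamma $\mathrm{IG}(\alpha_{S,j},\beta)$, and the weights into $j$ are conditionally i.i.d. $N(0,\lambda\sigma_j^2)$. Here $\beta,\lambda>0$ are fixed and $1/c\le\alpha_{S,j}\le cd$ for a constant $c$.

The number of nodes and the true model may now depend on $N$. Let $\Delta$ be the largest number of children of a node.

**Theorem 5.2.** Use these priors and a single-node design with $m_k=m/d$. Suppose that $\tau_k^2\ge1/c$, $\Sigma_{kk}\le c$ and $\tau_k\le|y_k|\le c$ for all $k$, and that $1/c\le|w_{ij}|\le c$ on all true edges. Suppose also that
$$\frac{m}{d^3(d+\log N)}\to\infty,\qquad \frac{nd}{\Delta m}\to\infty. \tag{12}$$
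Then
$$(1-o_p(1))\,K_N^{\rm rev}\le-\log\mathrm{err}_N\le(1+o_p(1))\,\Gamma_N,$$
and both $K_N^{\rm rev}$ and $\Gamma_N$ are of order $m/d$. If $S^*$ is a polytree, or if all $v_k$ are equal, then
$$-\log\mathrm{err}_N=(1+o_p(1))\,\frac m{2d}\min_{i\to j\in\mathcal H}\frac{(v_i+v_j)s_{ij}}{1+s_{ij}}.$$

**Remark 4.** Condition (12) holds if $n/N\to\eta\in(0,1)$, $\Delta=o(d)$ and $d=o(N^{1/4})$. The last formula does not involve $n$. When $\Delta$ is bounded, a vanishing observational fraction that is much larger than $1/d$ already achieves this rate.

## 6 Conclusions

We extended the two-node concentration theorem to all DAGs and to finite designs of hard interventions that include observational data. For spanning designs, the transitive reduction decides whether the rate is exponential, and under faithfulness it determines the polynomial rate otherwise. For single-node designs, the exponent is bounded on both sides by explicit values attached to causes and effects.

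At fixed $d$ and fixed proportions, the exact exponent is the minimum (8), and the polytree formula is accurate to the factor $1+\delta$. We do not know whether (8) can be computed efficiently for single-node designs on general DAGs, or whether the growth condition (12) can be weakened. Nonlinear mechanisms are not treated here.

# Supplementary Material

## A Some Lemmata

Rescaling the coordinates, together with the intervention values, changes neither the relative entropies nor $s_{ij}$ and $v_k$. In Sections A.2, A.4, A.5, A.6 and D we therefore take all $\tau_k=1$, so that $s_{ij}=w_{ij}^2$. We use the linear forms
$$\mu_k(x)=\sum_pw_{pk}x_p,\qquad U_k(x)=x_k-\mu_k(x).$$
A rival's parameters carry primes.

### A.1 Proof of Lemma 3.1

The density of $P_e^{S,\theta}$ is the product of the conditional densities of the untargeted nodes. Let $Q_j(w')$ be the mean square of $X(j)-\sum_pw'_{pj}X(p)$ computed from $M^j$. Grouping terms by node gives
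$$K_N(S,\theta)=\sum_j\frac{N_j}2\Big[\log\frac{\tau_j'^2}{\tau_j^2}+\frac{Q_j(w')}{\tau_j'^2}-1\Big]. \tag{13}$$
Since $M^j\succeq(n/N)\Sigma$ is positive definite, $Q_j$ attains its minimum $M^j[j\mid\mathrm{pa}_S(j)]>0$. The optimal $\tau_j'^2$ equals this minimum, which gives (3). ∎

### A.2 Proof of Lemma 3.2

No ancestor of $j$ is a descendant of $i$. Hence $S^*$ has a topological order that lists the ancestors of $j$ other than $i$, then $i$, then $j$, then the rest. Let $\Pi=(\mathrm{pa}(i)\cup\mathrm{pa}(j))\setminus\{i\}$. Define $S^{ij}$ by giving $j$ the parents $\Pi$ and $i$ the parents $\Pi\cup\{j\}$. Swapping $i$ and $j$ in the order shows that $S^{ij}$ is acyclic. It has $|S^*|+\kappa_{ij}$ edges.

With $w=w_{ij}$, set
$$R_j=\frac{wU_i+U_j}{\sqrt{1+w^2}},\qquad R_i=\frac{U_i-wU_j}{\sqrt{1+w^2}}. \tag{14}$$
The form $R_j$ does not involve $x_i$, and its coefficient of $x_j$ is $(1+w^2)^{-1/2}$. The coefficient of $x_i$ in $R_i$ is $(1+w^2)^{1/2}$. So these forms are the standardized residuals of $j$ and $i$ for a parameter $\theta^{ij}$ that leaves all other nodes unchanged.

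Since $R_i^2+R_j^2=U_i^2+U_j^2$, the product of the conditional densities of $i$ and $j$ is unchanged. An experiment that does not separate the edge keeps both factors or drops both. ∎

### A.3 Proof of Lemma 3.3

Let $\Lambda(S,\theta)$ be the log-likelihood of $\mathcal D$ under the true model minus that under $(S,\theta)$. For experiment $e$, let $z_1,\dots,z_{n_e}$ be the standardized true noise vectors of the untargeted nodes. Put
$$W_e=\sum_t(z_tz_t^\top-I),\qquad h_e=\sum_tz_t,\qquad \xi_e=\frac{\|W_e\|_{\rm op}+2|h_e|}{\sqrt{n_e}},$$
with $\xi_e=0$ if $n_e=0$. Write $\phi(a)=a-1-\log a$.

**Lemma A.1.** *For all $(S,\theta)$, with $k_e=\mathrm{KL}(P_e\|P_e^{S,\theta})$,*
$$|\Lambda(S,\theta)-K_N(S,\theta)|\le\sum_e\xi_e\sqrt{n_e}\,\big(k_e+\sqrt{2dk_e}\big).$$

*Proof.* In the coordinates $z$ we have $P_e=N(0,I)$ and $P_e^{S,\theta}=N(\nu,\Omega^{-1})$ for some $\nu,\Omega$. If $a_l$ are the eigenvalues of $\Omega$, then $2k_e=\sum_l\phi(a_l)+\nu^\top\Omega\nu$. Experiment $e$ contributes
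$$\tfrac12\mathrm{tr}\big((\Omega-I)W_e\big)-\nu^\top\Omega h_e$$
to $\Lambda-K_N$. From $\phi(a)\ge(\sqrt a-1)^2$ we get $|a-1|\le\phi(a)+2\sqrt{\phi(a)}$ and $\sqrt a\le1+\sqrt{\phi(a)}$. Therefore $\frac12\sum_l|a_l-1|\le k_e+\sqrt{2dk_e}$ and $|\Omega\nu|\le(1+\sqrt{2k_e})\sqrt{2k_e}$. These two bounds give the claim. ∎

Set $\xi^2=\sum_e\xi_e^2$. Its expectation is bounded, and the law of the iterated logarithm gives $\xi=O(\sqrt{\log\log N})$ almost surely.

For large $N$ the eigenvalues of $M^j$ lie in a fixed compact subset of $(0,\infty)$. By the strong law, the empirical versions satisfy $\hat M^j-M^j\to0$ almost surely. The maximum likelihood estimator $\hat\theta$ is obtained as in Section A.1 with $\hat M^j$ in place of $M^j$. So $\hat\theta$ and the minimizer of $K_N(S,\cdot)$ eventually lie in a fixed compact set $\mathcal C\subset\Theta_S$.

Let $w'_j$ be the vector of weights into $j$, padded with zeros. Then
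$$\Lambda(S,\theta)-\Lambda(S,\hat\theta)=\sum_j\frac{N_j}2\Big[\phi\Big(\frac{\hat\tau_j^2}{\tau_j'^2}\Big)+\frac{(w'_j-\hat w_j)^\top\hat M^j(w'_j-\hat w_j)}{\tau_j'^2}\Big].$$
On a small ball of fixed radius around $\hat\theta$, this lies between two positive multiples of $N|\theta-\hat\theta|^2$. Outside the ball it is at least a positive multiple of $N$. Indeed, either some variance is bounded away from its estimate, or all variances are bounded and the weights are bounded away from their estimates.

The prior is proper, and on the ball it is bounded above and away from zero. Hence
$$\log\int e^{-\Lambda(S,\theta)}\pi(\theta\mid S)\,d\theta=-\Lambda(S,\hat\theta)-\frac{d+|S|}2\log N+O(1).$$

On $\mathcal C$ the $k_e$ are bounded, so Lemma A.1 and Cauchy–Schwarz give $|\Lambda(S,\theta)-K_N(S,\theta)|\le c\,\xi\sqrt{K_N(S,\theta)}$. Also, since $\sqrt t\le\sqrt{t_0}+\sqrt{t-t_0}$,
$$t-\zeta\sqrt t\ge t_0-\zeta\sqrt{t_0}-\zeta^2/4\qquad(t\ge t_0\ge0,\ \zeta\ge0). \tag{15}$$
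Minimizing over $\mathcal C$ therefore gives
$$|\Lambda(S,\hat\theta)-K_N(S)|\le c\,\xi\sqrt{K_N(S)}+c^2\xi^2/4.$$
Apply this to $S$ and to $S^*$, for which $K_N(S^*)=0$, and subtract. ∎

### A.4 Wrong orders

For a total order $\prec$ on $[d]$, let $B_k=\{l:l\prec k\}$. The order is *wrong* if $j\prec i$ for some true edge $i\to j$. A set is *ancestral* if it contains the parents of each of its members.

**Lemma A.2.** *For every wrong order there are edges $i\to j$ and $i'\to j'$ in $\mathcal H$, with $j\ne i'$, such that*

*(a) $B_j$ is ancestral and $i\notin B_j$;*

*(b) $B_{i'}\cup\{i'\}$ is ancestral and $j'\in B_{i'}$.*

*Proof.* Let $j$ be the first node that precedes one of its parents. Then $B_j$ is ancestral. Among the parents of $j$ outside $B_j$, choose $i$ with no other such parent as a descendant. A second directed path from $i$ to $j$ would enter $j$ through a descendant of $i$. That node lies outside the ancestral set $B_j$, contradicting the choice of $i$. So $i\to j$ is in $\mathcal H$.

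Let $i'$ be the last node that follows one of its children. No later node has a child in $B_{i'}\cup\{i'\}$, so this set is ancestral. Among the children of $i'$ in $B_{i'}$, choose $j'$ with no other such child as an ancestor. A second directed path from $i'$ to $j'$ would begin with a child that is an ancestor of $j'$, hence in $B_{i'}$. So $i'\to j'$ is in $\mathcal H$. Finally, $j\prec i\preceq i'$. ∎

**Lemma A.3.** *Suppose $S\not\supseteq S^*$ and $P_0^{S,\theta}=P_0$. Then every topological order of $S$ is wrong. Fix one, and let $i'\to j'$ be as in Lemma A.2.*

*(a) If the design is spanning and $P_e^{S,\theta}=P_e$ for all $e$, then no experiment separates $i'\to j'$.*

*(b) If the model is faithful, then $|S|\ge|S^*|+\kappa_{i'j'}$.*

*Proof.* The weights of $(S,\theta)$ into $k$ are the unique regression coefficients of $X(k)$ on $X(B_k)$ under $P_0$. If the order were not wrong, these would be the true weights, and $S$ would contain $S^*$.

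(a) Let $R_k$ be the standardized residual of node $k$ in $(S,\theta)$. Write $U=Gx$ and $R=G'x$. Both vectors are standard Gaussian under $P_0$, so $R=OU$ with $O$ orthogonal.

By ancestrality, the log-density of $X(B_{i'}\cup\{i'\})$ is $-\frac12\sum_{l\preceq i'}U_l^2$ plus a constant. The residual $R_{i'}$ is proportional to its derivative in $x_{i'}$, that is, to $U_{i'}-\sum_{l\in B_{i'}}w_{i'l}U_l$. Hence $O_{i'j'}\ne0$. It now suffices to show that $O$ is block diagonal with respect to each target set $I$ and its complement $J$.

Under $do(X(I)=y)$ the two means of $X(J)$ are $-G_{JJ}^{-1}G_{JI}y$ and $-(G'_{JJ})^{-1}G'_{JI}y$. If the values $y$ span $\mathbb R^I$, the two matrices agree, so $R_J=G'_{JJ}G_{JJ}^{-1}U_J$. Thus $O_{JI}=0$, and orthogonality gives $O_{IJ}=0$.

The remaining case is $I=\{k\}$ with only the value $y=0$. The interventional density is the joint density divided by the conditional density of node $k$. So the two conditional densities agree on $\{x_k=0\}$. Evaluating at $x=0$ gives $G'_{kk}=1$, and then $R_k^2=U_k^2$ on this hyperplane. Thus $R_k=U_k$ or $R_k=U_k+2\mu_k$. In the second case $1=\mathrm{Var}\,R_k=1+4\,\mathrm{Var}\,\mu_k$, so $\mu_k=0$. In both cases $R_k=U_k$, and $O$ is block diagonal.

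(b) Faithfulness and the Markov property of $S$ give the following rule.

> (∗) If $a\prec b$ are d-connected in $S^*$ given $B_b\setminus\{a\}$, then $a$ and $b$ are adjacent in $S$.

In particular, all pairs adjacent in $S^*$ are adjacent in $S$.

If $p\in\mathrm{pa}(i')\setminus\mathrm{pa}(j')$, then $p$ and $j'$ both precede $i'$. The path $p\to i'\to j'$ and (∗) make them adjacent in $S$. They are not adjacent in $S^*$, since $j'\to p$ would close a cycle.

If $p\in\mathrm{pa}(j')\setminus(\mathrm{pa}(i')\cup\{i'\})$, then $p,j'\in B_{i'}$. The path $p\to j'\leftarrow i'$ makes $p$ and $i'$ adjacent in $S$. They are not adjacent in $S^*$, since $i'\to p$ would give a second path from $i'$ to $j'$.

These are $\kappa_{i'j'}$ distinct additional pairs. ∎

### A.5 One target

Define
$$g_\pm(v,s)=\frac12\int_0^s\frac{v\pm t}{(1+t)^2}\,dt.$$
Then $C_{ij}=g_+(v_i,s_{ij})$ and $E_{ij}=g_-(v_j,s_{ij})$. The function $g_+(v,\cdot)$ increases on $[0,\infty)$ and $g_-(v,\cdot)$ increases on $[0,v]$. For an edge of $\mathcal H$, the coefficient of $\epsilon(i)$ in $\mu_j$ is $w_{ij}$, so $s_{ij}\le\mathrm{Var}\,\mu_j\le v_j$. In particular $C_{ij},E_{ij}>0$.

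Fix a node $k$ and real weights $n'>0$ and $m'\ge0$. Let $P_k$ refer to $do(X(k)=y)$. In this subsection put
$$\eta=\frac{n'}{n'+m'},\qquad \bar\eta=1-\eta,\qquad q=\mathrm{Var}\,\mu_k,\qquad v=y^2+q,$$
$$\bar M=\eta\Sigma+\bar\eta\,\mathbb E_k[XX^\top],\qquad b_0=\eta+\bar\eta(y^2+\eta q).$$

The mixture with second moments $\bar M$ is generated by setting $X(k)=Z(\mu_k+\epsilon(k))+(1-Z)y$, where $Z$ is an independent Bernoulli($\eta$) variable. Then $X(k)=\eta\mu_k+\tilde\epsilon$ with
$$\tilde\epsilon=(Z-\eta)\mu_k+Z\epsilon(k)+(1-Z)y.$$
This variable has second moment $b_0$ and is orthogonal to $\epsilon(l)$ for all $l\ne k$. So $\bar M$ is the covariance matrix of a Gaussian SEM on $S^*$, which we call the *pooled SEM*. In it, the weights into $k$ are multiplied by $\eta$, the noise variance of $k$ is $b_0$, and everything else is unchanged. In particular $\det\bar M=b_0$.

For $B\subseteq[d]\setminus\{k\}$ define
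$$F_k(B)=\frac{n'+m'}2\Big[\log\frac{b_0}{\bar M[k\mid B]}+\eta\log\Sigma[k\mid B]\Big].$$
We say that $B$ has *type* $(x,u)$ at $k$, where $0\le x\le q$ and $u\ge0$, if
$$\frac1{\Sigma[k\mid B]}=\frac1{1+x}+u,\qquad\frac1{\bar M[k\mid B]}=\frac1{b_0+\eta^2x}+u.$$

**Lemma A.4.** *Let $\omega=1+(1+v)m'/n'$.*

*(a) For any $(S,\theta)$ and any topological order of $S$,*
$$n'\,\mathrm{KL}(P_0\|P_0^{S,\theta})+m'\,\mathrm{KL}(P_k\|P_k^{S,\theta})\ge F_k(B_k).$$
*If $S$ is complete, equality holds for the best $\theta$.*

*(b) If $B$ has type $(x,u)$, then $F_k(B)\ge m'g_-(v,x)/\omega$.*

*(c) If in addition $x=0$ or $y^2\ge1$, then $F_k(B)\ge m'g_+(v,u)/\omega$.*

*Proof.* (a) Completing $S$ along the order can only lower the minimum over $\theta$. By Lemma 3.1, the minimum for the complete DAG is
$$\frac{n'+m'}2\sum_{j\ne k}\log\bar M[j\mid B_j]+\frac{n'}2\log\Sigma[k\mid B_k].$$
Now use $\prod_j\bar M[j\mid B_j]=\det\bar M=b_0$.

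For the other parts, put $z_x=y^2+\eta(q-x)$ and $b_x=b_0+\eta^2x$. Then $z_x\ge\eta(v-x)\ge0$ and $b_x=\eta(1+x)+\bar\eta z_x$. Put $t=m'/n'$, so that $1/\eta=1+t$. We have $F_k(B)=F(x,u)$, where
$$F(x,u)=\frac{n'+m'}2\Big[\log b_0+\log\Big(\frac1{b_x}+u\Big)-\eta\log\Big(\frac1{1+x}+u\Big)\Big]$$
and $F(0,0)=0$.

(b) The difference $F(x,u)-F(x,0)$ is a positive multiple of $\log(1+b_xu)-\eta\log(1+(1+x)u)$. This is nonnegative by concavity of the logarithm, because $b_x\ge\eta(1+x)$. Next,
$$\partial_xF(x,0)=\frac{m'}{2(1+x)}\cdot\frac{z_x}{1+x+tz_x}\ge\frac{m'}{2(1+x)}\cdot\frac{v-x}{(1+x)(1+t)+t(v-x)}\ge\frac{m'}{2\omega}\cdot\frac{v-x}{(1+x)^2}.$$
Integrate in $x$.

(c) The difference $F(x,u)-F(0,u)$ is a positive multiple of $\log(1-a')-\eta\log(1-a)$, where
$$a=\frac{x}{(1+x)(1+u)},\qquad a'=\frac{\eta^2x}{b_x(1+b_0u)}.$$
It vanishes if $x=0$. If $y^2\ge1$, then $b_0\ge1$, so $a'\le\eta a$ and the difference is nonnegative by concavity.

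Finally, $z_0\ge\eta v$ and $\eta\le b_0\le1+\bar\eta v$. Hence
$$\partial_uF(0,u)=\frac{m'}2\cdot\frac{z_0+b_0u}{(1+b_0u)(1+u)}\ge\frac{m'}2\cdot\frac{\eta}{1+\bar\eta v}\cdot\frac{v+u}{(1+u)^2}.$$
Since $(1+\bar\eta v)/\eta=\omega$, integrating in $u$ finishes the proof. ∎

### A.6 Polytrees

**Lemma A.5.** *Let $S^*$ be a polytree and $\prec$ a wrong order. There is a true edge $i\to j$ with the following properties.*

*(a) $B_j$ has a type at $j$ with $x\ge s_{ij}$, and $B_i$ has a type at $i$ with $u\ge s_{ij}$.*

*(b) If the model is faithful, every DAG $S$ that has $\prec$ as a topological order and reproduces $P_0$ satisfies $|S|\ge|S^*|+\kappa_{ij}$.*

*Proof.* Call a true edge $i\to j$ *exposed* if

1. $j\prec i$, and $i$ is the last parent of $j$ in the order;
2. every descendant of $i$ in $B_j$ is a descendant of $j$.

An exposed edge exists. Take the first node $j$ that precedes a parent, and let $i$ be its last parent. Then $B_j$ is ancestral and omits $i$, so it contains no descendant of $i$. Among all exposed edges, fix one whose tail $i$ is last in the order.

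(a) For a node $k$, let $L_k$ be the set of nodes joined to $k$ by a path whose first edge points away from $k$. Let $V_k$ be the set of remaining nodes other than $k$. The only edges between $L_k$ and its complement go from $k$ to its children. Hence $X(L_k)=aX(k)+\zeta$, where $\zeta$ is an invertible linear function of $\epsilon(L_k)$ and is independent of $(X(k),X(V_k))$. The vector $a$ and the laws of $\zeta$ and $X(V_k)$ are the same in the true and pooled SEMs.

Condition first on $X(B\cap V_k)$ and then on $X(B\cap L_k)$. Gaussian precisions add, so every set $B\not\ni k$ has type $(x,u)$ with
$$x=\mathrm{Var}(\mu_k\mid X(B\cap V_k)),\qquad u=\max_\gamma\frac{(\gamma^\top a)^2}{\mathrm{Var}(\gamma^\top\zeta)}.$$
The maximum is over nonzero $\gamma$ supported on $B\cap L_k$, and $u=0$ if that set is empty.

At $k=j$, conditions 1 and 2 show that $B_j\cap V_j$ contains neither $i$ nor a descendant of $i$. So $\epsilon(i)$ is independent of $X(B_j\cap V_j)$, and $x\ge w_{ij}^2$.

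At $k=i$, the set $B_i\cap L_i$ contains $j$ and all its other parents. The combination
$$X(j)-\sum_{p\ne i}w_{pj}X(p)=w_{ij}X(i)+\epsilon(j)$$
shows that $u\ge w_{ij}^2$.

(b) In a polytree, $\kappa_{ij}=|\mathrm{pa}(i)|+|\mathrm{pa}(j)|-1$. We use (∗) to find this many pairs that are adjacent in $S$ and at distance at least two in $S^*$. The paths $p\to j\leftarrow i$ give $|\mathrm{pa}(j)|-1$ pairs $\{p,i\}$. If all parents of $i$ precede $i$, the paths $p\to i\to j$ give $|\mathrm{pa}(i)|$ further pairs $\{p,j\}$, and we are done.

Otherwise the last parent $h$ of $i$ follows $i$. The paths $p\to i\leftarrow h$ give $|\mathrm{pa}(i)|-1$ pairs $\{p,h\}$, so one more pair is needed. The edge $h\to i$ satisfies condition 1 and has a later tail than $i\to j$, so it violates condition 2. Hence some directed path from $h$ avoids $i$ and reaches $B_i$. Let $l$ be its first node in $B_i$. The path $i\leftarrow h\to\dots\to l$ is open given $B_i\setminus\{l\}$, so $l$ and $i$ are adjacent in $S$. This pair is new, because the path from $i$ to $l$ starts through $h$ and not through $j$. ∎

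### A.7 Proof of Lemma 4.1

Let $S\not\supseteq S^*$, and fix a topological order of $S$. If the order is wrong, the completion of $S$ along it reverses a true edge, so $K_N(S)\ge K_N^{\rm rev}$.

Otherwise $\mathrm{pa}_S(j)\subseteq\mathrm{nd}(j)$ for all $j$. In each experiment that does not target $j$, the noise $\epsilon(j)$ is centered and independent of $X(\mathrm{nd}(j))$. So $M^j[j\mid\mathrm{pa}_S(j)]$ equals $\tau_j^2$ plus the residual mean square of $\mu_j$ given $X(\mathrm{pa}_S(j))$. Every term of (3) is thus nonnegative.

If $i\to j$ is missing from $S$, then $\mathrm{pa}_S(j)\subseteq\mathrm{nd}(j)\setminus\{i\}$, and this residual mean square is at least $w_{ij}^2M^j[i\mid\mathrm{nd}(j)\setminus\{i\}]$. So $K_N(S)\ge K_N^{\rm del}$. For the minimizing edge, equality holds for the DAG obtained from $S^*$ by giving $j$ the parents $\mathrm{nd}(j)\setminus\{i\}$. ∎

## B Proof of Theorem 3.1

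By (3), $K_N(S)/N\to D_S(\eta)$. If $D_S(\eta)>0$, Lemma 3.3 shows that $\pi(S\mid\mathcal D)/\pi(S^*\mid\mathcal D)$ is exponentially small. If $D_S(\eta)=0$, some parameter of $S$ reproduces every $P_e$. Then $K_N(S)=0$ for all $N$, and the ratio is $\Theta_p(N^{-(|S|-|S^*|)/2})$.

A graph of the second kind either contains $S^*$ or, by Lemma A.3, has at least $|S^*|+\kappa$ edges. Summing the ratios gives $\pi(S^*\mid\mathcal D)=\Theta_p(1)$ and $\mathrm{err}_N=O_p(N^{-\kappa/2})$. Lemma 3.2 supplies a graph of the second kind that does not contain $S^*$ and has exactly $|S^*|+\kappa$ edges. This gives the matching lower bound. ∎

## C Proof of Theorem 4.1

(a) By Lemma 3.3, $\frac1N\log[\pi(S\mid\mathcal D)/\pi(S^*\mid\mathcal D)]\to-D_S(\eta)$ almost surely for each of the finitely many $S$. The sum of these ratios over $S\not\supseteq S^*$ has exponent $-D(\eta)$. The sum over all $S$ has exponent $0$. Their quotient is $\mathrm{err}_N$.

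(b) If an edge of $\mathcal H$ is not separated, Lemma 3.2 gives $D(\eta)=0$. Conversely, if $D(\eta)=0$, some model with $S\not\supseteq S^*$ reproduces every $P_e$. Lemma A.3(a) then gives an edge of $\mathcal H$ that is not separated.

(c) If $S^*$ is complete, the first sum in (a) equals $1/\pi(S^*\mid\mathcal D)-1$. Otherwise $S^*$ has an acyclic supergraph with one more edge. Every supergraph has $K_N(S)=0$, so its ratio is $\Theta_p(N^{-(|S|-|S^*|)/2})$. All other ratios are exponentially small. ∎

## D Proof of Theorem 4.2

*Upper bound.* Evaluate (2) at $(S^{ij},\theta^{ij})$, and write $w=w_{ij}$. Only the experiments on $i$ and $j$ contribute.

Under $do(X(i)=y_i)$ the log-likelihood ratio is $\frac12(R_j^2-U_j^2)+\frac12\log(1+w^2)$. Here $\mathbb EU_i^2=v_i$, and $U_j=\epsilon(j)$ is independent of $U_i$. By (14), the expectation is $C_{ij}$.

Under $do(X(j)=y_j)$ the log-likelihood ratio is $\frac12(R_i^2-U_i^2)-\frac12\log(1+w^2)$. Here $U_i=\epsilon(i)$ and $U_j=y_j-\mu_j$. So $\mathbb EU_j^2=v_j$, and $\mathbb EU_iU_j=-w$ because the edge is in $\mathcal H$. The expectation is $E_{ij}$. Thus
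$$K_N(S^{ij},\theta^{ij})=m_iC_{ij}+m_jE_{ij}, \tag{16}$$
and $K_N^{\rm rev}\le\Gamma_N$.

*Lower bounds.* Let $S$ have a wrong topological order, as it does if it reverses a true edge. For two distinct nodes $k,l$, discard all other interventions from (2) and split the observational term in half. Lemma A.4(a), with $n'=n/2$ and $m'=m_k$ or $m_l$, gives
$$K_N(S)\ge F_k(B_k)+F_l(B_l). \tag{17}$$
In both terms $\omega\le1+\delta$.

(a) Take the edges of Lemma A.2. The ancestral set $B_j$ contains no descendant of $j$, so it has type $(x,0)$ at $j$ with $x=\mathrm{Var}(\mu_j\mid X(B_j))$. The noise $\epsilon(i)$ is independent of $X(B_j)$ and has coefficient $w_{ij}$ in $\mu_j$. Hence $x\ge s_{ij}$, and Lemma A.4(b) gives $F_j(B_j)\ge m_jE_{ij}/(1+\delta)$.

The true and pooled SEMs both restrict to the ancestral set $B_{i'}\cup\{i'\}$. The diagonal entries of their precision matrices at $i'$ are $1+u$ and $1/b_0+u$, where $u=\sum_{l\in B_{i'}}w_{i'l}^2\ge s_{i'j'}$. So $B_{i'}$ has type $(0,u)$, and Lemma A.4(c) gives $F_{i'}(B_{i'})\ge m_{i'}C_{i'j'}/(1+\delta)$. Apply (17) to $j$ and $i'$.

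(b) Take the edge $i\to j$ of Lemma A.5. Either $i$ has no parent, in which case $x=0$ at $i$, or $y_i^2\ge1$. So Lemma A.4(c) applies at $i$, and Lemma A.4(b) applies at $j$. By (17),
$$K_N(S)\ge\frac{m_iC_{ij}+m_jE_{ij}}{1+\delta}. \tag{18}$$

(c) Let $s=\min_{\mathcal H}s_{ij}$ and $v=\min_kv_k$. Using monotonicity first in the second argument and then in the first, $C_{ij}\ge g_+(v,s)$ and $E_{ij}\ge g_-(v,s)$ on $\mathcal H$. Since $g_+(v,s)+g_-(v,s)=v\rho$, part (a) gives the lower bound. The upper bound follows from
$$C_{ij}+E_{ij}=\frac{(v_i+v_j)s_{ij}}{2(1+s_{ij})}. \tag{19}$$
∎

## E Proof of Theorem 4.3

If $S$ cannot reproduce $P_0$, then $K_N(S)\ge c'n$ for a constant $c'>0$. Since $\Phi_N=o(n)$, Lemma 3.3 shows that such graphs are negligible.

Every other graph has $|S|\ge|S^*|$ by Lemma A.3(b). For these graphs put
$$\Psi(S)=K_N(S)+\tfrac12(|S|-|S^*|)\log N\ \ge\ K_N(S).$$
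The left side of (6) equals $\Psi(S)+O_p(1+\sqrt{\Psi(S)})$. By (15) with $t_0=0$, it is bounded below in probability. Hence $\log\pi(S^*\mid\mathcal D)=O_p(1)$.

If such a graph does not contain $S^*$, its topological orders are wrong by Lemma A.3. Inequality (18) and Lemma A.5(b) concern the same edge, so $\Psi(S)\ge\Phi_N/(1+\delta)$. By (15),
$$-\log\mathrm{err}_N\ge\frac{\Phi_N}{1+\delta}-O_p\big(1+\sqrt{\Phi_N}\big).$$

For the edge attaining (11), Lemma 3.2 and (16) give $\Psi(S^{ij})\le\Phi_N$. Hence
$$-\log\mathrm{err}_N\le-\log\pi(S^{ij}\mid\mathcal D)\le\Phi_N+O_p\big(1+\sqrt{\Phi_N}\big).$$
Finally, $\delta=O(m/n)$. ∎

## F Proof of Theorem 5.1

It is NP-complete to decide whether some nonempty subfamily of given integers $a_1,\dots,a_p$ sums to zero. This follows from Subset Sum with positive integers (Garey and Johnson, 1979) by appending the negative of the target.

Let $d=p+1$, $Q=1+|a|^2$ and $w=1/(2^dpQ)$. Let $S^*$ have the edges $i\to d$ for $i\le p$, all of weight $w$, with unit noise variances. The single intervention is $do(X([p])=a)$. This instance has polynomial size.

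A DAG fails to contain $S^*$ exactly when $B=\mathrm{pa}_S(d)$ omits a nonempty set $T=[p]\setminus B$. Put $z=w^2|T|$ and $\sigma_T=\sum_{i\in T}a_i$. Writing the regression coefficients as $w\mathbf 1+\gamma$, we get
$$M^d_\eta[d\mid B]=\min_\gamma\Big\{\frac{1+z+|\gamma|^2}2+\frac{1+(w\sigma_T-\gamma^\top a_B)^2}2\Big\}=1+\frac z2+\frac{w^2\sigma_T^2}{2(1+|a_B|^2)}.$$

The other nodes contribute $\frac14\sum_{i\le p}\log\Sigma[i\mid\mathrm{pa}_S(i)]$ to $D_S(\eta)$. We have $\prod_{i\le d}\Sigma[i\mid\mathrm{pa}_S(i)]\ge\det\Sigma=1$, with equality for a complete DAG ordered as $B,d,T$. Also $\Sigma[d\mid B]=1+z$. Therefore
$$D(\eta)=\min_{T\ne\emptyset}\ \frac12\log\frac{1+\frac z2+\frac{w^2\sigma_T^2}{2(1+|a_B|^2)}}{\sqrt{1+z}}.$$
This is positive because $1+z/2>\sqrt{1+z}$.

If some $\sigma_T=0$, then for that $T$,
$$D(\eta)\le\frac14\log\Big(1+\frac{z^2}{4(1+z)}\Big)\le\frac{w^4p^2}{16}.$$
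Otherwise every $\sigma_T^2\ge1$. Since $z\le1$,
$$D(\eta)\ge\frac12\log\Big(1+\frac{w^2}{3Q}\Big)\ge\frac{w^2}{8Q}.$$
The ratio of the two bounds is $2/(w^2p^2Q)>4^d$. An approximation within a factor $2^d$ therefore distinguishes the two cases. ∎

## G Proof of Theorem 5.2

All implied constants depend only on $c$, $\beta$ and $\lambda$.

*The closest rival.* The $v_k$ and $s_{ij}$ are bounded above and away from zero, and $\delta\to0$ by (12). By Theorem 4.2(c), $K_N^{\rm rev}$ and $\Gamma_N$ are of order $m/d$.

For a true edge $i\to j$,
$$\frac1{\Sigma[i\mid\mathrm{nd}(j)\setminus\{i\}]}\le(\Sigma^{-1})_{ii}=\frac1{\tau_i^2}+\sum_l\frac{w_{il}^2}{\tau_l^2}=O(\Delta).$$
Keep only the observational term of (2) for the graph attaining $K_N^{\rm del}$ in Section A.7. This shows that $K_N^{\rm del}$ is at least a constant multiple of $n/\Delta$, which is much larger than $m/d$. By Lemma 4.1, eventually $\min_{S\not\supseteq S^*}K_N(S)=K_N^{\rm rev}$.

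*Fluctuations.* For $r\ge p$, the singular values of an $r\times p$ standard Gaussian matrix all lie within $\sqrt p+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Eventually every $n_e\ge m/d\ge d$. Apply this bound to each noise matrix and to each column vector $h_e/\sqrt{n_e}$, with $t$ a large multiple of $\sqrt d$. A union bound over the $d+1$ experiments gives $\max_e\xi_e=O_p(\sqrt d)$.

By Lemma A.1, uniformly in $(S,\theta)$,
$$|\Lambda(S,\theta)-K_N(S,\theta)|\le O_p(d/\sqrt m)\,K_N(S,\theta)+O_p(d^{3/2})\sqrt{K_N(S,\theta)}.$$
Fix $\varepsilon\in(0,1)$. Since $d^3=o(m/d)$, with probability tending to one,
$$|\Lambda(S,\theta)-K_N(S,\theta)|\le\varepsilon K_N(S,\theta)+\varepsilon m/d\quad\text{for all }(S,\theta). \tag{20}$$

Write $\mathrm{err}_N=Z_1/Z$, where $Z$ is the prior integral of $e^{-\Lambda}$ over all models and $Z_1$ is the integral over $S\not\supseteq S^*$. On the event (20),
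$$Z\le e^{\varepsilon m/d},\qquad Z_1\le e^{-(1-\varepsilon)K_N^{\rm rev}+\varepsilon m/d}.$$

*Prior mass.* For the lower bounds we restrict each integral to a small neighborhood, as in Schwartz (1965). Use cubes of side $N^{-3}$ centered at $\theta^*$ in $\Theta_{S^*}$ and at $\theta^{ij}$ in $\Theta_{S^{ij}}$, where $i\to j$ attains $\Gamma_N$. By (14), both centers have bounded entries and variances bounded away from zero.

Under $do(X(k)=y_k)$, the variable $X(l)$ becomes $X(l)+t_{kl}(y_k-X(k))$, where the total effect $t_{kl}$ satisfies $t_{kl}^2\le\Sigma_{ll}/\tau_k^2$. So all entries of the $M^j$ are bounded. By (13), each partial derivative of $K_N(S,\cdot)$ is $O(Nd^2)$ on these cubes. There are at most $d^2$ coordinates and $d^4=o(N)$, so $K_N(S,\cdot)$ varies by $O(1)$ on each cube.

There are at most $3^{d^2}$ DAGs, and the log prior density on each cube is at least $-O(d^2\log d)$. Each cube therefore has prior mass at least $e^{-O(d^2\log N)}=e^{-o(m/d)}$. By (16) and (20), for large $N$,
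$$Z\ge e^{-2\varepsilon m/d},\qquad Z_1\ge e^{-(1+\varepsilon)\Gamma_N-2\varepsilon m/d}.$$

Since $\varepsilon$ is arbitrary, these four bounds prove the first claim. If $S^*$ is a polytree or all $v_k$ are equal, Theorem 4.2(b) or (c) gives $K_N^{\rm rev}/\Gamma_N\to1$, and (19) gives the stated formula. ∎
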